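\documentclass{article}
\usepackage[round]{natbib}
\usepackage{times,float,amsmath,amsfonts,amsthm}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\regret}{\text{\itshape regret}}

\title{A Short Proof of the Regret Bound for Regressor Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a realizable contextual bandit problem, the mean rewards of $K$ actions
are described by one of $N$ known regressors. Agarwal, Dud\'ik, Kale, Langford
and Schapire showed that their algorithm, Regressor Elimination, has regret
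$\order(\sqrt{KT\ln(NT/\delta)})$ over $T$ rounds with probability
$1-\delta$. We give a short, self-contained proof of this theorem. Each
regressor is compared with the true one at a single moment, when the first of
the two is eliminated or time runs out. One application of Markov's
inequality then shows that the true regressor survives, that poor regressors
leave early, and that the realized regret is small. The proof also permits a
smaller elimination threshold, which removes $T$ from the logarithm.
\end{abstract}

\section{Introduction}

A contextual bandit learner is shown a context, responds with one of $K$
actions, and learns the reward of that action alone. A website choosing an
article for a visitor is a typical example. The problem is \emph{realizable}
if the mean reward, as a function of context and action, belongs to a known
class of $N$ \emph{regressors}.

For this setting, \citet{ADKLS12} introduced Regressor Elimination, a relative
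of the Policy Elimination algorithm of \citet{Dudik11}. Their main theorem
(Theorem~4.1 there) bounds its regret by $\order(\sqrt{KT\ln(NT/\delta)})$.
Their proof bounds the variance of the excess squared loss, applies Freedman's
inequality for every regressor and every round, and solves the resulting
quadratic inequality. It then converts squared error to regret and finishes
with the Azuma--Hoeffding inequality. Sion's minimax theorem shows that the
algorithm is well defined.

Similar rates have since been proved for other algorithms
\citep{FR20,XZ20,SX22,Attias26}. Those theorems do not cover Regressor
Elimination, but modern tools do shorten its analysis. The shortest route we
can assemble from the literature has three stages. The first is a
least-squares confidence bound valid in all rounds simultaneously, obtained
from a union bound over rounds or a maximal inequality
(\citealp{RVR13}; \citealp{Foster18}; \citealp[Lemma~10]{Attias26}). The
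second converts squared error to regret by Cauchy--Schwarz
(\citealp{XZ20}; \citealp[Lemma~23]{QZ26b}). The third is a further
concentration argument, which passes from conditional expectations to the
realized regret.

Is a confidence bound for every round needed? We show that it is not. Since
elimination is permanent, the comparison of a regressor $f$ with the true
regressor $f^*$ ends when either is discarded, and only its final score
matters. The elimination rule caps this score from above. Markov's inequality
bounds it from below, by a quantity that grows with the length of the
comparison. So the analysis needs one random variable for each of the $N-1$
wrong regressors, and one more for the realized regret. It uses no variance
bound for the losses, no Freedman or Azuma inequality, no maximal inequality
and no union bound over rounds. We also replace the minimax theorem by one
derivative.

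What we contribute is this arrangement of the proof; its ingredients are
known. Evaluating an exponential score at the end of a two-sided test is the
idea behind the sequential probability ratio test of \citet{Wald47}.
Sub-Gaussian bounds on the exponential moment of the excess squared loss are
used by \citet{RVR13} and \citet{Zhang22}. Our inequality~\eqref{eq:transfer}
is Lemma~4.3 of \citet{ADKLS12}, which we reprove with a single importance
weight, in the manner of the Cauchy--Schwarz arguments cited above.

Sections~\ref{sec:setup} and~\ref{sec:algo} recall the model and the
algorithm, and Section~\ref{sec:proof} contains the proof. Two short
appendices prove feasibility and Hoeffding's lemma, so no step rests on a
citation.

\section{Problem Setup}
\label{sec:setup}

Let $\X$ be a set of contexts and $\A$ a set of $K$ actions. In rounds
$t=1,\dots,T$, pairs $(x_t,r_t)$ with $x_t\in\X$ and $r_t:\A\to[0,1]$ are drawn
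independently from a distribution $D$. The learner sees $x_t$, selects $a_t$,
and is told $r_t(a_t)$. It knows the marginal of $D$ on contexts, and a class
$F$ of $N$ functions from $\X\times\A$ to $[0,1]$.

\begin{assumption}[Realizability]
\label{ass:real}
Some $f^*\in F$ satisfies $f^*(x,a)=\E[r(a)\mid x]$ for every $x$ and $a$.
\end{assumption}

Let $\pi_f(x)$ be an action maximizing $f(x,\cdot)$, with ties broken by a
fixed rule, and put $\pi^*=\pi_{f^*}$. The regret is
\[
  \regret_T=\sum_{t=1}^T\rho_t,
  \qquad
  \rho_t=f^*(x_t,\pi^*(x_t))-f^*(x_t,a_t)\in[0,1].
\]
The \emph{gap} of a regressor $f$ is the expected cost of following it for one
round:
\[
  \Delta_f=\E_x\bigl[f^*(x,\pi^*(x))-f^*(x,\pi_f(x))\bigr]\ge0 .
\]

\section{Algorithm}
\label{sec:algo}

Algorithm~\ref{alg:re} is Regressor Elimination, written with cumulative
losses and with its parameters left free. The sets $F_t$ are never empty,
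because a minimizer in Step~4 is always kept. Step~1 always has a solution
(Lemma~\ref{lem:feas} in Appendix~\ref{app:feas}), and our analysis applies
whichever solution is chosen.

\begin{algorithm}[H]
\caption{Regressor Elimination \citep{ADKLS12}}
\label{alg:re}
\textbf{Input:} class $F$, context distribution, $\mu\in(0,1)$, thresholds
$\beta_1,\dots,\beta_T>0$.\\[4pt]
\textbf{Notation:}\\
$L_t(f):=\sum_{s\le t}(f(x_s,a_s)-r_s(a_s))^2$.\\
$A(G,x):=\{\pi_f(x):f\in G\}$ for $G\subseteq F$.\\
A distribution $P$ on $G$ induces a distribution on $A(G,x)$ by
\[
  P'(a|x):=(1-\mu)\,P\{f:\pi_f(x)=a\}+\mu/|A(G,x)| .
\]
\textbf{Algorithm:} Start with $F_0=F$. For $t=1,\dots,T$:
\begin{enumerate}
\item Choose a distribution $P_t$ on $F_{t-1}$ with
\begin{equation}
\label{eq:constraint}
  \E_x\left[\frac1{P_t'(\pi_f(x)|x)}\right]\le\E_x\bigl[|A(F_{t-1},x)|\bigr]
  \quad\text{for all }f\in F_{t-1}.
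\end{equation}
\item Receive $x_t$ and draw $a_t\sim P_t'(\cdot|x_t)$.
\item Receive $r_t(a_t)$.
\item Keep
$F_t=\{f\in F_{t-1}:\ L_t(f)<\min_{f'\in F_{t-1}}L_t(f')+\beta_t\}$.
\end{enumerate}
\end{algorithm}

The parameters of \citet{ADKLS12} are
\begin{equation}
\label{eq:params}
  \mu=\min\Bigl\{\frac1{2K},\frac1{\sqrt T}\Bigr\},
  \qquad
  \beta_t=18\ln\frac{2Nt^3\log_2t}{\delta}.
\end{equation}
Their threshold is undefined at $t=1$, where we read $\log_2t$ as $1$. This
amounts to eliminating nothing in the first round.

\section{Regret Analysis}
\label{sec:proof}

We prove the bound for a range of parameters that includes~\eqref{eq:params}.
Write $\E_t$ for expectation given everything that precedes the draw of
$(x_t,r_t)$, including $F_{t-1}$ and $P_t$. The excess loss of $f$ in round
$t$ is
\[
  Y_t(f)=(f(x_t,a_t)-r_t(a_t))^2-(f^*(x_t,a_t)-r_t(a_t))^2\le1 .
\]

\begin{theorem}
\label{thm:main}
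Let $F$ and $D$ satisfy Assumption~\ref{ass:real}, let $\delta\in(0,1)$, and
put $\ell=\ln(N/\delta)$. If $\ell\le\beta_t\le\beta$ for all $t\le T$, then
with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
  \regret_T\le4\sqrt{6KT(\beta+\ell+1)}+2\mu T+\ell .
\end{equation}
In particular, the parameters~\eqref{eq:params} give
$\regret_T=\order(\sqrt{KT\ln(NT/\delta)})$ with probability at least
$1-\delta$.
\end{theorem}

\begin{proof}
For $f\in F$, let $\tau_f$ be the last round $t\le T$ with
$f,f^*\in F_{t-1}$, and define the final score
\[
  S_f=L_{\tau_f}(f)-L_{\tau_f}(f^*)=\sum_{t\le\tau_f}Y_t(f).
\]
Then $S_f\le\beta+1$. Indeed, the last term is at most $1$. The earlier terms,
if any, sum to less than $\beta$, because $f$ passed Step~4 of round
$\tau_f-1$ while $f^*$ was present.

The sets $F_t$ are nested, so $t\le\tau_f$ exactly when $f,f^*\in F_{t-1}$,
and this is decided before round $t$. Consider the $N$ products
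\[
  \prod_{t=1}^T\exp\Bigl(\one\{t\le\tau_f\}
      \Bigl(\frac{\Delta_f^2}{6K}-Y_t(f)\Bigr)\Bigr)
  \quad(f\ne f^*)
  \qquad\text{and}\qquad
  \prod_{t=1}^T\exp\bigl(\rho_t-2\E_t[\rho_t]\bigr).
\]
In each product, the $t$-th factor has mean at most $1$ under $\E_t$. For the
first kind this is Lemma~\ref{lem:round} below. For the last product it
follows from $\E_t[e^{\rho_t}]\le1+2\E_t[\rho_t]\le e^{2\E_t[\rho_t]}$.
Integrating out the rounds from last to first, each product has mean at most
$1$. By Markov's inequality their sum, and hence each of them, is less than
$N/\delta=e^\ell$ with probability at least $1-\delta$. On this event,
\begin{align}
  \frac{\tau_f\Delta_f^2}{6K}&<S_f+\ell\qquad\text{for all }f\in F,
  \label{eq:score}\\
  \regret_T&<2\sum_{t=1}^T\E_t[\rho_t]+\ell ,
  \label{eq:realized}
\end{align}
where \eqref{eq:score} for $f=f^*$ just says $0<\ell$. The rest of the
argument is deterministic.

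If $f^*$ were eliminated in round $t$, the minimizer $f$ in Step~4 would have
$\tau_f=t$ and $S_f\le-\beta_t\le-\ell$, contradicting~\eqref{eq:score}. So
$f^*$ is never eliminated. Every $f\in F_{t-1}$ therefore has $\tau_f\ge t$,
and \eqref{eq:score} gives $t\Delta_f^2\le6K(\beta+\ell+1)$. Except with
probability $\mu$, round $t$ follows such a regressor, drawn independently of
$x_t$. Hence
\[
  \E_t[\rho_t]\le\mu+\max_{f\in F_{t-1}}\Delta_f
  \le\mu+\sqrt{6K(\beta+\ell+1)/t}.
\]
Substituting in~\eqref{eq:realized} and using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$
proves~\eqref{eq:main}.

For the last claim we may assume $N\ge2$, since otherwise the regret is zero.
The parameters~\eqref{eq:params} then satisfy
$\ell\le\beta_t\le72\ln(NT/\delta)$ and $\mu T\le\sqrt T$. As $\regret_T\le T$,
the final term of~\eqref{eq:main} may be replaced by
$\min\{\ell,T\}\le\sqrt{T\ell}$.
\end{proof}

It remains to prove the one-round estimate.

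\begin{lemma}
\label{lem:round}
If $f,f^*\in F_{t-1}$, then
$\E_t\bigl[e^{-Y_t(f)}\bigr]\le e^{-\Delta_f^2/(6K)}$.
\end{lemma}

\begin{proof}
Write $x,a,r$ for $x_t,a_t,r_t$, and let
\[
  g=f(x,a)-f^*(x,a),
  \qquad
  w=\frac{\one\{a=\pi_f(x)\}-\one\{a=\pi^*(x)\}}{P_t'(a|x)} .
\]
Averaging over $a$ gives
$\E_t[wg]=\Delta_f+\E_x[f(x,\pi_f(x))-f(x,\pi^*(x))]\ge\Delta_f$.
Constraint~\eqref{eq:constraint}, applied to $f$ and to $f^*$, gives
$\E_t[w^2]\le2K$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:transfer}
  \Delta_f^2\le2K\,\E_t[g^2].
\end{equation}
Next, $-Y_t(f)=2g\,(r(a)-f^*(x,a))-g^2$. Given the past, $x$ and $a$, the
reward $r(a)$ lies in $[0,1]$ and has mean $f^*(x,a)$. So Hoeffding's lemma
(Lemma~\ref{lem:hoeffding}) with $\lambda=2g$ gives the first step in
\[
  \E_t\bigl[e^{-Y_t(f)}\bigr]
  \le\E_t\bigl[e^{-g^2/2}\bigr]
  \le1-\frac{\E_t[g^2]}3
  \le1-\frac{\Delta_f^2}{6K}
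  \le e^{-\Delta_f^2/(6K)} .
\]
The second step uses $e^{-z/2}\le2/(2+z)\le1-z/3$ for $z\in[0,1]$, and the
third is~\eqref{eq:transfer}.
\end{proof}

\section{Conclusion}

The regret bound for Regressor Elimination follows from a one-round estimate
and Markov's inequality, once each regressor is judged by its final score.
Since nothing is paid for the number of rounds, the constant threshold
$\beta_t=\ln(N/\delta)$ is already large enough. With this threshold and the
original $\mu$, Theorem~\ref{thm:main} gives regret
$\order(\sqrt{KT\ln(N/\delta)})$.

We kept the hypotheses of the original theorem: a finite class and a known
context distribution. We have not revisited the other results of
\citet{ADKLS12}, namely the lower bound, the constant-regret examples and the
variant for an unknown context distribution.

\appendix

\section{Feasibility}
\label{app:feas}

We maximize a logarithmic potential and read the constraint off its
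first-order condition. The method is due to \citet{KW60}. Related potentials
are used for contextual bandits by \citet{Agarwal14} and \citet{QZ26a}.

\begin{lemma}
\label{lem:feas}
Constraint~\eqref{eq:constraint} has a solution in every round.
\end{lemma}

\begin{proof}
Put $K_x=|A(F_{t-1},x)|$, and let sums over $a$ range over $A(F_{t-1},x)$. For
these actions, $P'(a|x)$ is affine in $P$ and lies in $[\mu/K,1]$. So
$\Phi(P)=\E_x[\sum_a\ln P'(a|x)]$ is continuous on the simplex of
distributions on $F_{t-1}$, and it can be differentiated under the
expectation. Let $P$ maximize $\Phi$. For $f\in F_{t-1}$, the derivative of
$\Phi$ at $P$ toward the point mass at $f$ is nonpositive:
\[
  (1-\mu)\,\E_x\left[\frac1{P'(\pi_f(x)|x)}\right]
  +\mu\,\E_x\left[\frac1{K_x}\sum_a\frac1{P'(a|x)}\right]
  -\E_x[K_x]\le0 .
\]
By Cauchy--Schwarz, $\sum_a1/P'(a|x)\ge K_x^2$, so the middle term is at least
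$\mu\,\E_x[K_x]$. Rearranging and dividing by $1-\mu$
gives~\eqref{eq:constraint}.
\end{proof}

\section{Hoeffding's Lemma}

\begin{lemma}[\citealp{Hoeffding63}]
\label{lem:hoeffding}
If $X$ takes values in $[0,1]$, then
$\E[e^{\lambda(X-\E X)}]\le e^{\lambda^2/8}$ for every real $\lambda$.
\end{lemma}

\begin{proof}
The function $\psi(\lambda)=\ln\E[e^{\lambda(X-\E X)}]$ has
$\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $X$ under the
distribution reweighted by $e^{\lambda X}$, which is at most $1/4$ because
$X\in[0,1]$. Hence $\psi(\lambda)\le\lambda^2/8$.
\end{proof}

\end{document}
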